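# Maximizing Worst-Case Attention Entropy by Spectral Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

σReparam (Zhai et al., 2023) writes a weight matrix as $\gamma W/\sigma(W)$, where $\sigma$ is the spectral norm and $\gamma$ is learned. Its purpose is to keep attention entropy from collapsing, yet nothing constrains $\gamma$. We ask how the learned $\gamma$ compares with the smallest spectral norm that achieves the same loss. For every convex loss, we bound the norm reached by gradient flow in terms of the norm of any better matrix, with an additive error. The error is at most $2d^{1/4}\|W_0\|_F$ while $\gamma$ grows, and this order is sharp. For an attention head that learns to select tokens, the difference tends to zero under both gradient flow and gradient descent. The worst-case attention entropy is then a $1-o(1)$ fraction of the largest value compatible with the training loss. Gradient descent, sign descent and idealized Muon all lack this property without σReparam. We prove weaker forms of optimality for (a) a broad class of optimizers, (b) separately normalized query and key matrices, and (c) deep Transformers.

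**Keywords:** attention entropy, spectral normalization, implicit bias, regularization path, Transformers

## 1 Introduction

Zhai et al. (2023) observed that unstable Transformer training comes with nearly one-hot attention, which they called *entropy collapse*. They bounded the entropy from below by a function that decays exponentially in the spectral norm of the logits. They then proposed σReparam, which turns the spectral norm of each layer into a trainable scalar.

These two contributions are only loosely connected. Spectral normalization with a fixed scale guarantees entropy by restricting the model. σReparam restricts nothing, and it is often trained without weight decay. Any guarantee must therefore come from the training dynamics. Moreover, some tasks require sharp attention, so an absolute guarantee is impossible.

This suggests two questions. 1) Among all weights with the same training loss, how close does σReparam come to those with the best entropy guarantee? 2) Does the answer depend on the optimizer?

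A maximum-margin theorem cannot settle the first question. It determines the norm up to a factor $1+o(1)$, which still allows an unbounded factor in the entropy. We need additive control of the norm. Our results are as follows.

1. **Convex losses.** We prove additive bounds at every time, without separability or tail assumptions (Theorem 3.2).
2. **Token selection.** The unnecessary spectral norm tends to zero, so the worst-case entropy is asymptotically optimal, including its leading constant (Theorem 4.1).
3. **Baselines.** Gradient descent and sign descent can use order $\sqrt d$ times the necessary norm. Idealized Muon can keep a positive surplus forever (Proposition 4.2).
4. **Other optimizers.** In continuous time, σReparam replaces the optimizer's own implicit bias by the spectral one (Theorem 4.3).
5. **Nonconvex models.** Wide query and key matrices reach the globally optimal spectral margin on generic data (Theorem 4.4). In deep Transformers, the fastest-growing layers satisfy the first-order optimality condition on average (Theorem 4.5).

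## 2 Related Works

The closest work on normalization concerns WeightNorm (Salimans & Kingma, 2016). X. Wu et al. (2020) show that it approaches the minimum Euclidean norm solution of least squares when the scale moves slowly. They use an exact invariant that relies on Euclidean geometry. Chou et al. (2023) treat diagonal linear networks. Banburski et al. (2019) and Morwani & Ramaswamy (2020) connect normalized dynamics to margins. We know of no corresponding analysis of σReparam.

On separable data, gradient descent maximizes the Euclidean margin (Soudry et al., 2018) and follows the Euclidean regularization path in direction (Ji et al., 2020). Adam without its stability constant maximizes the $\ell_\infty$ margin (Zhang et al., 2024). Spectral margins have been obtained by changing the optimizer. Fan et al. (2025) prove margin convergence for spectral descent and Muon on linear classifiers, and S. Wu et al. (2026) do so for Muon in an attention model. Tsilivis et al. (2024) and Gronich & Vardi (2026) obtain first-order conditions for homogeneous networks. Y. Wu et al. (2026) show that a fixed stabilizer and finitely many Newton–Schulz steps remove Muon's spectral bias. We obtain a stronger property than spectral margin convergence, using ordinary gradient descent.

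Without normalization, factoring attention into query and key matrices favors small nuclear norm (Tarzanagh et al., 2023; Sheen et al., 2024). For deep models, the margin theory of Cai et al. (2025) excludes softmax and normalization layers. The non-oscillation theorem of Do et al. (2026) allows such layers but requires a $C^1$ objective, which the spectral norm does not provide.

Our proofs borrow several ideas. Tracking the inner product with a competitor is the perceptron argument (Novikoff, 1962). The smoothed margin is from Lyu & Li (2020). Theorem 4.4 combines generic uniqueness of multipliers (cf. Drusvyatskiy et al., 2016) with an escape argument in the spirit of Chizat & Bach (2020), who assume that the multipliers converge. The length estimate behind Theorem 4.5 follows D'Acunto & Kurdyka (2006).

## 3 Method

We write $\|\cdot\|_2=\sigma(\cdot)$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. All proofs are in the appendices.

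### 3.1 Attention Entropy

Let $M\in\mathbb R^{d\times d}$ be the combined query–key matrix. A query $x$ attends to the rows of $X\in\mathbb R^{T\times d}$ with weights $\psi(XM^\top x)$, where $\psi$ is the softmax and $T\ge2$.

Over $\|x\|\le1$ and $\|X\|_2\le1$, the logits fill the Euclidean ball of radius $\|M\|_2$. To see this, take a top singular pair $(u,v)$ of $M$, $x=u$ and $X=av^\top$ with $\|a\|\le1$. The *worst-case attention entropy* of $M$ is therefore $h(\|M\|_2)$, where
$$h(s)=\min_{\|a\|\le s}\mathrm{Ent}(\psi(a)).$$
This is the quantity evaluated by the entropy bound of Zhai et al. (2023).

For a loss $L$, define the *necessary norm* and the *excess norm* by
$$r(\ell)=\min\{\|U\|_2:L(U)\le\ell\},\qquad \mathrm{ex}(M)=\|M\|_2-r(L(M))\ge0 .$$
The largest worst-case entropy compatible with loss $\ell$ is $h(r(\ell))$.

**Proposition 3.1.** *For every $M$,*
$$e^{-\sqrt2\,\mathrm{ex}(M)}\le\frac{h(\|M\|_2)}{h(r(L(M)))}\le1 .$$

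### 3.2 σReparam

Let $M=\gamma\bar W$ with $\bar W=W/\sigma(W)$, so that $\|M\|_2=|\gamma|$. Put
$$G=-\nabla L(M),\qquad \rho=\langle G,\bar W\rangle,\qquad E=G-\rho Z,\qquad Z\in\partial\sigma(W).$$
Here $\partial\sigma(W)$ is the convex hull of $uv^\top$ over top singular pairs of $W$. Thus $\|Z\|_*=1$, $\langle Z,W\rangle=\sigma(W)$ and $\langle E,W\rangle=0$. *Gradient flow* is any locally absolutely continuous solution of
$$\dot\gamma=\rho,\qquad \dot W=\frac{\gamma}{\sigma(W)}E. \tag{1}$$
*Gradient descent* is the Euler scheme for (1) with a constant learning rate $\eta$ and any choice of $Z$. This is Algorithm 1 of Zhai et al. with exact singular vectors.

Throughout, $c=\|W_0\|_F>0$. Rescaling $W_0$ does not change the initial model, so $c$ can be chosen freely.

**Theorem 3.2 (Additive bound on the spectral norm).** *Let $L\ge0$ be convex and $C^1$, and consider gradient flow. Fix $t$ and any $U$ with $L(U)\le L(M_t)$. Let $R=\max\{\|U\|_2,\|M_0\|_2\}$.*

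*(a) If $L(U)<L(M_t)$, then*
$$\|M_t\|_2\le R+c\sqrt{\frac d2\,\log\frac{L(M_0)-L(U)}{L(M_t)-L(U)}} .$$

*(b) If $|\gamma|$ is nondecreasing on $[0,t]$, then $\|M_t\|_2\le R+2c\,d^{1/4}$.*

*(c) As $t\to\infty$, either $L(M_t)\to\inf L$ or $M_t\to0$. The first alternative holds whenever $L(M_0)<L(0)$.*

Neither bound involves a smoothness constant, a condition number or a margin.

**Growth of the scale forces the direction to turn.** If $\rho\ge0$, convexity and $\|Z\|_*=1$ give, for every $U$,
$$\langle E,U\rangle\ \ge\ L(M)-L(U)+\rho\,(\gamma-\|U\|_2). \tag{2}$$
So when $\gamma$ grows beyond the norm of a better matrix $U$, the direction $W$ turns toward $U$. Since $W$ stays on a sphere, it can turn only so far.

## 4 Applications

### 4.1 Token Selection

**Setup.** Example $i\le n$ has a query $x_i$ and keys $z_{i1},\dots,z_{iT}$, and should attend to its first key. Let
$$A_i=\psi\big((x_i^\top Mz_{ij})_{j\le T}\big),\qquad L(M)=-\frac1n\sum_i\log A_{i,1}.$$
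For $j\ge2$ set $B_{ij}=x_i(z_{i1}-z_{ij})^\top$. Define the margin and its maximum by
$$q(M)=\min_{i,j}\langle B_{ij},M\rangle,\qquad m^*=\max_{\|V\|_2\le1}q(V).$$
We assume $m^*>0$. Separable multiclass logistic regression is the special case in which the keys are coordinate vectors.

For this loss, (1) gives $\gamma\dot\gamma=\frac1n\sum_i\mathrm{Ent}(A_i)-L$. The hypothesis of Theorem 3.2(b) thus says that the average attention entropy is at least the loss.

**Theorem 4.1 (Optimal attention entropy).** *Suppose $L(M_0)<L(0)$. Under gradient flow, and under gradient descent with any sufficiently small learning rate,*
$$L(M_t)\to0,\qquad \mathrm{ex}(M_t)\to0,\qquad \frac{h(\|M_t\|_2)}{h(r(L(M_t)))}\to1 .$$
*For arbitrary $\eta,m>0$, there is also a threshold $\gamma_*$, depending only on $\eta$, $m$, $c$ and the data, with the following property. The same conclusions hold for gradient descent if some iterate has $\|M\|_2\ge\gamma_*$ and $q(M)\ge m\|M\|_2$.*

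The maximizer of the margin need not be unique, and we do not assume that $\bar W_t$ converges.

### 4.2 Comparison with Baselines

Let $d\ge2$, $\Pi=\mathbf 1\mathbf 1^\top/d$ and $\alpha\in(1/d,1)$. Set
$$\Sigma=\alpha\Pi+\frac{1-\alpha}{d-1}(I-\Pi),\qquad x_i=(d\Sigma)^{1/2}e_i\quad(i\le d).$$
In the *matching task*, the unit query $x_i$ must prefer the key $x_i$ to the key $0$.

The baselines update $M$ directly with a constant learning rate. Gradient descent moves along $G$. Sign descent moves along $\mathrm{sign}(G)$, which is the noiseless ideal Adam update of Zhai et al. Spectral descent, or idealized Muon, moves along the polar factor of $G$.

*Table 1: The matching task with $\alpha=d^{-1/2}$ and $M_0=\Pi$, as $t\to\infty$. Here $r_t=r(L(M_t))$, and $h_t=h(r_t)\to0$ is the best possible worst-case entropy.*

| Method | Spectral norm | Worst-case entropy |
|---|---|---|
| Gradient descent | $\big(\frac{\sqrt d+1}2+o(1)\big)r_t$ | $h_t^{(\sqrt d+1)/2+o(1)}$ |
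| Sign descent | $\sqrt d\,r_t$ | $h_t^{\sqrt d+o(1)}$ |
| Spectral descent | $r_t+1-\alpha$ | $\big(e^{-\sqrt2(1-\alpha)}+o(1)\big)h_t$ |
| Gradient descent + σReparam (small $\eta$) | $r_t+o(1)$ | $(1-o(1))h_t$ |

**Proposition 4.2.**

*(a) The entries of Table 1 hold.*

*(b) There is a task with $d=2$ on which spectral descent started at $M_0=0$ has $\liminf_t\mathrm{ex}(M_t)\ge\delta$, with $\delta>0$ independent of the learning rate.*

*(c) For $d\ge5$, the error term in Theorem 3.2(b) cannot be reduced below $\frac14c(d-1)^{1/4}$.*

### 4.3 Other Optimizers

Zhai et al. found that σReparam lets LARS match adaptive optimizers. The next result shows that it also gives them a common implicit bias. Write $g_\gamma=\rho$ and $g_W=\gamma E/\sigma(W)$ for the negative gradients.

**Theorem 4.3 (Independence of the optimizer).** *In the setup of Section 4.1, let $(\gamma_t,W_t)$ be a locally absolutely continuous path with $W_t\ne0$ and $nL(M_0)<\log2$. Let $\gamma_t>0$ be nondecreasing and unbounded. Suppose that for some $\varepsilon>0$, some measurable choice of $Z$, and almost every $t$,*

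*(i) $\langle g_W,\dot W\rangle\ge\varepsilon\|g_W\|_F\|\dot W\|_F$;*

*(ii) $\|\dot W\|_F\ge\varepsilon\dot\gamma/\gamma$ whenever $\|g_W\|_F\ge|g_\gamma|$.*

*Then $q(M_t)/\|M_t\|_2\to m^*$ and $\|M_t\|_2/r(L(M_t))\to1$.*

Conditions (i) and (ii) hold for the continuous-time, momentum-free versions of LARS, sign descent and spectral descent, applied to $\gamma$ and $W$ separately. They also hold for the ideal Adam update $\mathbb E[g]/\sqrt{\mathbb E[g^2]}$ when each coordinate's variance is at most a constant times its squared mean.

### 4.4 Separate Query and Key Matrices

In practice each projection has its own σReparam. Let $Q,K\in\mathbb R^{d\times n_a}$ and $M=\gamma_Q\gamma_K\bar Q\bar K^\top$. Apply (1) to both layers, each with its own partial gradient. The loss is no longer convex in the layers.

**Theorem 4.4 (Global optimality for wide heads).** *The following holds for Lebesgue-almost every dataset in Section 4.1. Suppose that $\binom{Q_0}{K_0}$ has rank $2d$ and that gradient flow reaches $nL<\log2$. Then $q(M_t)/\|M_t\|_2\to m^*$ and $\|M_t\|_2/r(L(M_t))\to1$.*

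Gaussian initialization satisfies the rank condition almost surely when $n_a\ge2d$.

### 4.5 Deep Transformers

Let $\mathcal L(M_1,\dots,M_k,\theta)\ge0$ be $C^1$ and definable in an o-minimal structure. This covers Transformers built from softmax attention, residual connections, SiLU and LayerNorm with a positive stabilizer, trained by cross-entropy on finite data (Wilkie, 1996). Each matrix $M_\ell$, of any shape, follows (1). The other parameters $\theta$ follow ordinary gradient flow.

When $G_\ell,M_\ell\neq0$, define
$$\delta_\ell=1-\frac{\langle G_\ell,M_\ell\rangle}{\|G_\ell\|_*\|M_\ell\|_2}\ge0 .$$
It vanishes exactly when $M_\ell$ is first-order optimal among matrices of no larger spectral norm.

**Theorem 4.5.** *Let $R_t=1+\max_{s\le t}\|(\gamma_1,\dots,\gamma_k,\theta)(s)\|$. There is a constant $C$, depending only on $\mathcal L$ and the initial norms $\|W_\ell\|_F$, such that for all $\ell$ and $t$,*
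$$\int_0^t\delta_\ell\,\Big(\frac{d}{ds}\gamma_\ell^2\Big)_+ds\le CR_t .$$

The weight in this integral has total mass at least $\gamma_\ell(t)^2-\gamma_\ell(0)^2$. Hence the weighted mean of $\delta_\ell$ tends to zero whenever $\gamma_\ell^2/R_t\to\infty$. It is $O(1/|\gamma_\ell|)$ for a diverging layer whose scale is comparable to $R_t$.

## 5 Conclusion

σReparam places no limit on the spectral norm, but its gradient dynamics use little more than the loss requires. In token selection the surplus vanishes. No other method can then reach the same loss with asymptotically larger worst-case attention entropy.

The analysis has limitations. It uses full gradients and exact singular vectors, and it concerns worst-case entropy rather than training stability. Under gradient descent, $\gamma$ grows only logarithmically in time, so we claim no speed advantage over Muon. The additive guarantees require convexity. Theorem 4.4 needs heads wider than those used in practice, and Theorem 4.5 is uninformative for layers that grow much more slowly than the rest. We also do not know whether the logarithm in Theorem 3.2(a) is necessary.

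# Appendices

## A Proof of Proposition 3.1 and Theorem 3.2

**Proof of Proposition 3.1.** For a unit vector $a$, let $g_j=\max_ka_k-a_j\in[0,\sqrt2]$ and $H(s)=\mathrm{Ent}(\psi(sa))$. With expectations taken under $\psi(sa)$,
$$H(s)=\log\sum_je^{-sg_j}+s\,\mathbb Eg\ge s\,\mathbb Eg,\qquad H'(s)=-s\operatorname{Var}g .$$
Since $\operatorname{Var}g\le\sqrt2\,\mathbb Eg$, we have $-\sqrt2H\le H'\le0$. Integrating and minimizing over $a$ gives $e^{-\sqrt2\delta}h(s)\le h(s+\delta)\le h(s)$ for $\delta\ge0$. ∎

**Basic identities.** Consider any absolutely continuous path with $W\neq0$. For each $Z\in\partial\sigma(W_t)$, the nonnegative function $s\mapsto\sigma(W_s)-\langle Z,W_s\rangle$ vanishes at $s=t$. So for almost every $t$ and all such $Z$, we have $\frac d{dt}\sigma(W)=\langle Z,\dot W\rangle$, and
$$\frac d{dt}L(M)=-\rho\dot\gamma-\frac{\gamma}{\sigma(W)}\langle E,\dot W\rangle. \tag{3}$$
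Along (1), this identity and $\langle E,W\rangle=0$ give
$$\dot L=-\dot\gamma^2-\|\dot W\|_F^2,\qquad\|W_t\|_F=c. \tag{4}$$
The right side of (1) is upper semicontinuous with compact convex values, so solutions exist (Aubin & Cellina, 1984). They are global by (4). Both dynamics are invariant under $(\gamma,W)\mapsto(-\gamma,-W)$, which we use to make $\gamma$ positive.

**Proof of Theorem 3.2.** For (a) and (b), assume $\gamma_t>R$. Let $t_1<t$ be the last time with $\gamma=R$, and work on $[t_1,t]$. Put $\Delta=L(M)-L(U)$, which is nonnegative and nonincreasing on $[0,t]$.

(a) We have $\|U\|_F\le\sqrt d\,\gamma$ and $\sigma(W)\le c$. Whenever $\dot\gamma\ge0$, inequality (2) gives
$$c\sqrt d\,\|\dot W\|_F\ge\|U\|_F\|E\|_F\ge\Delta+(\gamma-R)\dot\gamma .$$
By (4) and $(a+b)^2\ge4ab$,
$$-\dot\Delta\ge\frac{4}{c^2d}\,\Delta\,(\gamma-R)\dot\gamma .$$
This also holds when $\dot\gamma<0$, because the right side is then nonpositive. Dividing by $\Delta$ and integrating gives $\log(\Delta_0/\Delta_t)\ge2(\gamma_t-R)^2/(c^2d)$.

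(b) By (2), $\frac d{ds}\langle W,U\rangle\ge\gamma(\gamma-R)\dot\gamma/c$. With $y=\gamma_t-R$, integration gives
$$\frac{y^3}3+\frac{Ry^2}2\le c\,\langle W_t-W_{t_1},U\rangle\le2c^2\sqrt d\,R .$$
Hence $y\le2cd^{1/4}$.

(c) Suppose $\lim L(M_t)>\inf L$. Choose $U$ and $\delta>0$ with $\Delta\ge\delta$ at all times. By (a), $\gamma$ is bounded, and therefore so is $\dot\gamma$. When $\gamma\ne0$, convexity gives
$$\delta\le\langle G,U-M\rangle\le\frac{c\|U\|_F}{|\gamma|}\|\dot W\|_F+(\|U\|_2+|\gamma|)\,|\dot\gamma| .$$
If $\gamma\not\to0$, then $|\gamma|$ is bounded away from zero on a set of times of infinite measure. By (4), $-\dot L$ is bounded away from zero on that set, contradicting $L\ge0$. Finally, $L(M_0)<L(0)$ excludes $M_t\to0$. ∎

## B Proof of Theorem 4.1

Write $G=S\bar G$, where
$$S=\frac1n\sum_i(1-A_{i,1}),\qquad \bar G=\sum_{i,\,j\ge2}p_{ij}B_{ij},\qquad p_{ij}=\frac{A_{i,j}}{nS}.$$
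The $p_{ij}$ form a probability vector. Let $b=\max\|B_{ij}\|_*$. Define the smoothed margin $\Lambda=-\log(e^{nL}-1)$, a decreasing function of $L$.

**Lemma B.1.**

*(i) $\nabla\Lambda=\kappa\bar G$ with $1\le\kappa\le n$. In particular, $\Lambda$ is Lipschitz.*

*(ii) If $q(V)\ge0$ and $s\ge0$, then $\Lambda(U+sV)\ge\Lambda(U)+s\,q(V)$.*

*(iii) $\Lambda(M)\le q(M)\le\langle\bar G,M\rangle$ and $S\le Te^{-q(M)}$.*

*(iv) If $q(M)\ge0$, then $\langle\bar G,M\rangle\le\Lambda(M)+C_0$, where $C_0=n\log T+nT^2$.*

*Proof.* Differentiation gives $\kappa=\sum_i(1-A_{i,1})\big/\big(1-\prod_iA_{i,1}\big)\in[1,n]$. This proves (i), and (ii) follows by integration. For (iii), use
$$e^{nL}=\prod_i\Big(1+\sum_{j\ge2}e^{-\langle B_{ij},M\rangle}\Big)\ge1+e^{-q},\qquad A_{i,j}=A_{i,1}e^{-\langle B_{ij},M\rangle}.$$
If $q\ge0$, expanding the product gives $e^{nL}-1\le T^ne^{-q}$, so $q\le\Lambda+n\log T$. Also $A_{i,1}\ge1/T$, so $p_{ij}\le Te^{-(\langle B_{ij},M\rangle-q)}$. Since $ue^{-u}\le1$, we get $\langle\bar G,M\rangle-q\le nT^2$. ∎

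By (iii), $\beta=\sup_U\big(\Lambda(U)-m^*\|U\|_2\big)$ is finite. Define the *deficit*
$$D(M)=m^*\|M\|_2+\beta-\Lambda(M)\ge0 .$$
Any $U$ with $L(U)\le L(M)$ satisfies $m^*\|U\|_2+\beta\ge\Lambda(M)$. Hence $\mathrm{ex}(M)\le D(M)/m^*$. By Proposition 3.1, it suffices to prove $\Lambda_t\to\infty$ and $D(M_t)\to0$.

**Step 1: the late phase.** We first establish three properties, valid from some time on.

- (P1) $\rho>0$, and both $\gamma_t$ and $\Lambda_t$ tend to infinity.
- (P2) $\|W_t\|_F$ is nondecreasing with a finite limit $\bar c$. In discrete time, also $\sum_k(\gamma_{k+1}-\gamma_k)^2<\infty$.
- (P3) $\inf_{t\ge s}\Lambda_t\ge\Lambda_s-o(1)$ as $s\to\infty$.

For gradient flow, they follow from Theorem 3.2(c), (4) and Lemma B.1(iii).

For gradient descent, put $m_0=m/3$, and let $t_0$ be the step given by the threshold hypothesis. We enlarge $\gamma_*$ finitely many times below, and each choice remains valid for smaller $\eta$. By Lemma B.1(iv), we may assume $\Lambda_{t_0}\ge2m_0\gamma_{t_0}$.

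Let $\xi_k=W_{k+1}-W_k$ and $a_k=\gamma_{k+1}-\gamma_k$. Since $\xi_k\perp W_k$, we have $\|W_{k+1}\|_F^2=\|W_k\|_F^2+\|\xi_k\|_F^2$. In particular, the iterates stay in $\{\|W\|_F\ge c\}$, where $W\mapsto\bar W$ is Lipschitz.

We show by induction that $q(\bar W_k)\ge m_0$ for all $k\ge t_0$. Suppose this holds for $t_0\le k<t$. For these $k$,
$$\eta m_0S_k\le a_k\le\eta bS_k,\qquad \|E_k\|_F\le2bS_k,\qquad S_k\le Te^{-m_0\gamma_k}.$$
Thus $0<a_k\le1$ for large $\gamma_*$. Using $\sigma(W_k)\ge c/\sqrt d$, we also get $a_k^2+\|\xi_k\|_F^2\le C\eta\gamma_k^2e^{-m_0\gamma_k}a_k$, where $C$ depends only on $m_0$, $c$ and the data. Therefore, for $t_0\le s\le t$ and large $\gamma_*$,
$$\sum_{k=s}^{t-1}\big(a_k^2+\|\xi_k\|_F^2\big)\le C\eta\int_{\gamma_s}^\infty u^2e^{-m_0(u-1)}du\le e^{-m_0\gamma_s/2}. \tag{5}$$
If, in addition, $\langle E_k,W_s\rangle\ge0$ for $s<k<t$, then $\langle W_t,W_s\rangle\ge\|W_s\|_F^2$. In that case
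$$\|W_t-W_s\|_F^2\le\|W_t\|_F^2-\|W_s\|_F^2\le e^{-m_0\gamma_s/2}. \tag{6}$$

Let $s\in[t_0,t]$ be the last step with $\Lambda_s\ge2m_0\gamma_s$. Then $q(\bar W_s)\ge2m_0$. For $s<k<t$, Lemma B.1(ii) gives $\Lambda(\gamma_k\bar W_s)\ge2m_0\gamma_k>\Lambda_k$. Inequality (2) with $U=\gamma_k\bar W_s$ yields $\langle E_k,W_s\rangle\ge0$. So (6) applies and gives $q(\bar W_t)\ge m_0$ for large $\gamma_*$. This completes the induction.

Property (P2) follows from (5). If $\gamma_k$ were bounded, then $S_k$ and $a_k$ would be bounded away from zero, which is impossible. Hence $\Lambda_k\ge m_0\gamma_k-C_0\to\infty$, proving (P1).

For (P3), fix $t\ge s_0\ge t_0$, and let $s$ maximize $\Lambda_k$ over $[s_0,t]$. Inequality (2) with $U=M_s$ shows that (6) applies. By Lemma B.1(i) and (ii),
$$\Lambda_t\ge\Lambda(\gamma_s\bar W_t)\ge\Lambda_s-O(\gamma_se^{-m_0\gamma_s/4})\ge\Lambda_{s_0}-o(1).$$

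**Step 2: catching up with a competitor.** From here the argument covers both dynamics. Fix $\varepsilon>0$ and $U_0$ with $D(U_0)\le\varepsilon$. For late $s$, let $V_s$ be a maximizer of $q$ on the spectral unit ball that is nearest to $\bar W_s$. Set
$$U_s=U_0+(\gamma_s-\|U_0\|_2)V_s .$$
Then $\|U_s\|_2\le\gamma_s$, and Lemma B.1(ii) gives
$$\Lambda(U_s)\ge m^*\gamma_s+\beta-\varepsilon. \tag{7}$$

Let $t\ge s$ be the first time with $\Lambda_t\ge\Lambda(U_s)$, which exists by (P1). On $[s,t)$, inequality (2) gives $\langle E,U_s\rangle\ge\rho(\gamma-\gamma_s)$. We integrate this, or sum it using
$$2\sum_{k=s}^{t-1}(\gamma_k-\gamma_s)a_k=(\gamma_t-\gamma_s)^2-\sum_{k=s}^{t-1}a_k^2 .$$
Together with (P2), this yields
$$(\gamma_t-\gamma_s)^2\le\frac{2\bar c}{\gamma_s}\langle W_t-W_s,U_s\rangle+o(1)\le\frac{2\bar c}{\gamma_s}\Big(\bar c\,\|U_s\|_F-\langle W_s,U_s\rangle\Big)+o(1). \tag{8}$$

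Suppose the last expression is at most $w^2$ for all late $s$, where $w>0$. Given a late time $t'$, let $s$ be the last time with $\gamma_s\le\gamma_{t'}-w$. Then $\gamma_s=\gamma_{t'}-w-o(1)$, and (8) implies $t\le t'$. By (P3), $\Lambda_{t'}\ge\Lambda(U_s)-o(1)$. Now (7) gives
$$\limsup_{t'\to\infty}D(M_{t'})\le\varepsilon+m^*w. \tag{9}$$

**Step 3: applying (9) twice.** The right side of (8) is at most $4\bar c^2\sqrt d+o(1)$. By (9), the deficit is bounded. Hence $q(\bar W_s)\ge\Lambda_s/\gamma_s\to m^*$, and compactness gives $V_s-\bar W_s\to0$.

It follows that $U_s/\gamma_s-\bar W_s\to0$. The right side of (8) therefore equals
$$2\bar c\,(\bar c-\|W_s\|_F)\|\bar W_s\|_F+o(1)=o(1).$$
So (9) holds for all $w,\varepsilon>0$, and $D(M_t)\to0$.

**Step 4: small learning rates.** Take $m=m^*/2$ and the threshold $\gamma_*$ for $\eta=1$. Suppose gradient descent never meets the threshold hypothesis along a sequence $\eta\to0$.

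The Euler polygons are equi-Lipschitz on bounded time intervals, because $|\rho|\le b$, $\|E\|_F\le2b$ and $\|W\|_F\ge c$. For an upper semicontinuous inclusion with compact convex values, a subsequence converges locally uniformly to a solution (Aubin & Cellina, 1984, Ch. 2). By the result for gradient flow, this solution eventually satisfies both threshold inequalities strictly. The approximating iterates then satisfy them too, a contradiction. ∎

## C Proof of Proposition 4.2

In the matching task, $\frac1d\sum_ix_ix_i^\top=\Sigma$. At $M=a\Pi+a'(I-\Pi)$, every example has margin $\alpha a+(1-\alpha)a'$, so $G=S\Sigma$. Also $L(U)\ge\log(1+e^{-\|U\|_2})$, with equality at nonnegative multiples of $I$. Thus $r(L(M))=\alpha a+(1-\alpha)a'$ whenever this is nonnegative.

(a) The three baselines move along the fixed directions $\Sigma$, $\mathrm{sign}(\Sigma)=d\Pi$ and $I$, and travel an unbounded distance. For $\alpha=d^{-1/2}$, the first has limiting ratio $\|\Sigma\|_2/\|\Sigma\|_F^2=(\sqrt d+1)/2$. The second has ratio $1/\alpha$. The third has $M_t=\Pi+\eta tI$ and excess $1-\alpha$. The last row is Theorem 4.1. Since $T=2$, $h(s)$ is the binary entropy at logit gap $\sqrt2s$. So $h(s)\sim\sqrt2se^{-\sqrt2s}$, which gives the entropy column.

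(b) Take four examples. For each sign, the query is $(1,\pm1)$, the target key is $(1,\pm1)$ or $(5,\mp2)$, and the other key is $0$. At $M=\mathrm{diag}(a,a')$, the margins are $a+a'$ and $5a-2a'$, and $G$ is diagonal with $G_{11}>0$.

At the origin, $G$ is a positive multiple of $\mathrm{diag}(6,-1)$. Choose $\delta>0$ so that $G_{22}<0$ whenever $\|M\|_2<\delta$. Spectral descent stays diagonal, with $a=\eta t$ and $a-a'$ nondecreasing. It has $a-a'\ge2\delta$ once it leaves this ball. Hence eventually $L(M_t)\ge\frac12\log(1+e^{-2(a-\delta)})$. Since $L(sI)\sim\frac12e^{-2s}$, we get $r(L(M_t))\le a-\delta+o(1)$.

(c) Take the matching task with $\alpha=\frac12$, $W_0=c\Pi$ and $\gamma_0=c/2$. While $\phi\le\pi/4$, we have $Z=\Pi$, and the flow has the form
$$W=c\cos\phi\,\big(\Pi+\omega(I-\Pi)\big),\qquad\omega=\frac{\tan\phi}{\sqrt{d-1}}\le\frac12 .$$
The equation for $\gamma$ and the $(I-\Pi)$ component of (1) read
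$$\dot\gamma=\frac{S(1+\omega)}2,\qquad\dot\phi=\frac{\gamma S}{2c^2\sqrt{d-1}\,\cos^2\phi}.$$
Thus $\gamma\,d\gamma=c^2\sqrt{d-1}\,(1+\omega)\cos^2\phi\,d\phi$. Since $\gamma\to\infty$, the angle reaches $\pi/4$. At that time $\gamma^2\ge(\frac\pi4+\frac12)c^2\sqrt{d-1}$. The necessary norm is $\gamma(1+\omega)/2\ge\gamma_0$, and the excess is $\gamma(1-\omega)/2\ge\frac14c(d-1)^{1/4}$. ∎

## D Proof of Theorem 4.3

Put $\mu=\langle\bar G,\bar W\rangle$ and $\bar E=\bar G-\mu Z$. By (3) and Lemma B.1(i),
$$\dot\Lambda=\kappa\Big(\mu\dot\gamma+\frac\gamma{\sigma(W)}\langle\bar E,\dot W\rangle\Big).$$
We have $\Lambda_0>0$ and $\mu\ge\Lambda/\gamma$. So $\Lambda$ stays positive, and condition (i) gives
$$\frac d{dt}\frac\Lambda\gamma\ge\varepsilon\|\bar E\|_F\frac{\|\dot W\|_F}{\sigma(W)} .$$
Thus $\Lambda/\gamma$ increases to a limit $m\le m^*$. By Lemma B.1(iv), $\mu\to m$.

Suppose $m<m^*$. For a maximizer $V$ of the margin, $\sqrt d\,\|\bar E\|_F\ge\langle\bar E,V\rangle\ge m^*-\mu$. It follows that $\int\|\dot W\|_F/\sigma(W)\,dt<\infty$. Then $\log\sigma(W)$ is bounded, so $W$ has finite length. Moreover,
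$$\frac{\|g_W\|_F}{g_\gamma}=\frac{\gamma\|\bar E\|_F}{\sigma(W)\mu}\to\infty .$$
Condition (ii) now makes $\log\gamma$ bounded, a contradiction.

Hence $m=m^*$. Both conclusions follow from $\Lambda\le q\le m^*\|\cdot\|_2$, which also gives $r(L(M))\ge\Lambda(M)/m^*$. ∎

## E Proof of Theorem 4.4

Write $\bar M=\bar Q\bar K^\top$ and $\bar G=\sum p_{ij}B_{ij}$. Consider tuples $(\bar Q,\bar K,p,P_Q,P_K)$ in which $\|\bar Q\|_2=\|\bar K\|_2=1$, $p$ is a probability vector, and $P_Q,P_K\succeq0$ have trace one. Call such a tuple *stationary with value $m>0$* if $q(\bar M)=\langle\bar G,\bar M\rangle=m$ and
$$\bar Q\bar Q^\top P_Q=P_Q,\quad\bar K\bar K^\top P_K=P_K,\quad\bar G\bar K=mP_Q\bar Q,\quad\bar G^\top\bar Q=mP_K\bar K. \tag{10}$$
Then $p$ is supported on the constraints of margin $m$, and
$$\bar G\bar M^\top=mP_Q,\qquad\bar G^\top\bar M=mP_K. \tag{11}$$

**Step 1: for almost every dataset, $m$ determines $(p,P_Q,P_K)$.** Use $x_i$ and $y_{ij}=z_{i1}-z_{ij}$ as data coordinates. The datasets for which the claim fails form a semialgebraic set. Suppose it has positive measure. By semialgebraic choice and generic differentiability, there is an open set of data carrying two $C^1$ families of stationary tuples, with the same value $m$ and different $(p,P_Q,P_K)$.

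Differentiate $m=\sum p_{ij}\,x_i^\top\bar My_{ij}$ along either family. The variation of $p$ contributes nothing: its positive coordinates share the margin $m$, its zero coordinates have zero derivative, and its sum is fixed. The variation of $\bar Q$ contributes $m\langle P_Q\bar Q,d\bar Q\rangle$. This is zero because $\bar Q$ maximizes $\langle P_Q\bar Q,\cdot\rangle$ on the spectral unit ball. The same holds for $\bar K$. Hence
$$\nabla_{x_i}m=\sum_jp_{ij}\bar My_{ij},\qquad\nabla_{y_{ij}}m=p_{ij}\bar M^\top x_i .$$
With (11), this gives
$$mp_{ij}=y_{ij}^\top\nabla_{y_{ij}}m,\qquad mP_Q=\sum_ix_i(\nabla_{x_i}m)^\top,\qquad mP_K=\sum_{i,j}y_{ij}(\nabla_{y_{ij}}m)^\top .$$
So the two families have the same $(p,P_Q,P_K)$, a contradiction.

**Step 2: a linear form of the flow.** Every element of $\partial\sigma(Q)$ equals $P_Q\bar Q$, where $P_Q$ is a convex combination of matrices $uu^\top$ with $u$ a top left singular vector. The same holds for $K$. Let
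$$Y=\binom QK,\qquad\Gamma=\gamma_Q\gamma_K,\qquad\mu=\langle\bar G,\bar M\rangle,\qquad\nu=\frac{\sigma(K)}{\sigma(Q)} .$$
The flow reads $\dot\gamma_Q=S\mu\gamma_K$, $\dot\gamma_K=S\mu\gamma_Q$ and
$$\dot Y=\frac{\Gamma S}{\sigma(Q)\sigma(K)}HY,\qquad H=\begin{pmatrix}-\mu\nu P_Q&\bar G\\ \bar G^\top&-\mu\nu^{-1}P_K\end{pmatrix}.$$
In particular, $Y$ keeps rank $2d$. The Frobenius norms of $Q$ and $K$ are constant, so $\sigma(Q)$ and $\sigma(K)$ stay between positive constants.

Start at a time with $\Lambda>0$, and flip signs so that $\gamma_Q,\gamma_K>0$. As in (4), $-\dot L=S\mu\dot\Gamma+\|\dot Y\|_F^2$. So $\Lambda$ stays positive, $\mu\ge\Lambda/\Gamma>0$, and both scales increase. Change time by $d\tau=\Gamma S\,dt/(\sigma(Q)\sigma(K))$, and write primes for $d/d\tau$. By Lemma B.1,
$$Y'=HY,\qquad\Big(\frac\Lambda\Gamma\Big)'\ge\frac{\|Y'\|_F^2}{\sigma(Q)\sigma(K)},\qquad(\gamma_Q^2)'=(\gamma_K^2)'=2\mu\,\sigma(Q)\sigma(K).$$
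The last expression lies between positive constants. If $\tau$ were bounded, the scales would be bounded and $d\tau/dt$ would be bounded away from zero, which is impossible. So $\tau\to\infty$ and $\Gamma\to\infty$.

Consequently $\Lambda/\Gamma$ increases to some $m\in(0,m^*]$, and $\int\|Y'\|_F^2d\tau<\infty$. By Lemma B.1, both $\mu$ and $q(\bar M)$ tend to $m$.

**Step 3: the limiting equation.** Consider the windows $\tau\in[k,k+1]$. Every sequence of windows with $k\to\infty$ has a subsequence along which $Y$ converges uniformly to a constant and $(p,P_Q,P_K)$ converges weak-$*$ in $L^\infty[0,1]$. On these windows $HY=Y'\to0$ in $L^2$. The conditions defining stationarity are linear or closed and convex in $(p,P_Q,P_K)$. Hence the limit is stationary with value $m$ almost everywhere.

By Step 1, the limiting $(p,P_Q,P_K)$ is constant and independent of the subsequence. Fix one stationary tuple with value $m$. Let $H_\nu$ be the matrix $H$ built from it, with $\mu=m$.

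The transition matrices of $y'=Hy$ on the windows are equi-Lipschitz. Passing to the limit in their integral equations shows that the transition matrix $\Phi_k$ from $k$ to $k+1$ satisfies
$$\|\Phi_k-\exp H_{\nu(k)}\|_2\to0. \tag{12}$$

**Step 4: optimality.** For the fixed tuple, (10) and (11) give
$$G_1:=\bar G\bar K\bar K^\top=mP_Q\bar M=\bar M\bar G^\top\bar M=m\bar MP_K=\bar Q\bar Q^\top\bar G .$$
They also give $\bar M^\top G_1=mP_K$, so $P_K=\bar M^\top P_Q\bar M$. The remainder $G_2=\bar G-G_1$ satisfies $P_QG_2=0$ and $G_2P_K=0$. With $F_\nu=(\nu^{1/2}I,\ -\nu^{-1/2}\bar M)$, we obtain
$$H_\nu=J-mF_\nu^\top P_QF_\nu,\qquad J=\begin{pmatrix}0&G_2\\G_2^\top&0\end{pmatrix},\qquad P_QF_\nu J=0 .$$

Suppose $\lambda=\|G_2\|_2>0$. Let $P$ project onto the top eigenspace of $J$. Every $H_\nu$ equals $\lambda I$ on this space. On its orthogonal complement, $H_\nu\preceq\lambda'I$ for some $\lambda'\in[0,\lambda)$ independent of $\nu$. By (12), vectors in the cone $\|(I-P)y\|\le\|Py\|$ satisfy
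$$\|P\Phi_ky\|\ge(e^\lambda-o(1))\|Py\|,\qquad\|(I-P)\Phi_ky\|\le(e^{\lambda'}+o(1))\|Py\| .$$
For large $k$ the cone is invariant, so some solution of $y'=Hy$ is unbounded. But $Y$ is bounded and has rank $2d$, so its columns span all solutions. This is a contradiction.

Thus $G_2=0$, and $m^*\le\|\bar G\|_*=m\|P_Q\bar M\|_*\le m$. Therefore $\Lambda/\Gamma\to m^*$. Both conclusions follow from $\Lambda\le q(M)\le m^*\|M\|_2\le m^*\Gamma$ and $r(L(M))\ge\Lambda/m^*$. ∎

## F Proof of Theorem 4.5

Let $x$ collect all parameters, and let $f(x)$ be the loss on the set where every $W_\ell\ne0$. Let $\mathcal D(x)$ be the set of velocities allowed by the flow, and put $v(x)=\min_{g\in\mathcal D(x)}\|g\|$. Both $f$ and $v$ are definable.

As in (3), every absolutely continuous curve satisfies $\dot f=-\langle g,\dot x\rangle$ for all $g\in\mathcal D(x)$, almost everywhere. Along the flow, this gives $\|\dot x\|=v$ and $\dot f=-v^2$.

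Let $\mathcal B$ be a ball of radius $R$, centered at the origin, that contains the trajectory up to time $t$. Since each $\|W_\ell\|_F$ is constant, we may take $R=O(R_t)$. For $y\in f(\mathcal B)$, set
$$\varphi(y)=\inf\{v(x):x\in\mathcal B,\ f(x)=y\}.$$
For $\varepsilon>0$, definable choice gives $\zeta(y)\in\mathcal B$ with $f(\zeta(y))=y$ and $v(\zeta(y))\le\varphi(y)+\varepsilon$, depending definably on $(R,\varepsilon,y)$.

By the monotonicity theorem in definable families (van den Dries, 1998), $f(\mathcal B)$ splits into finitely many points and intervals on which each coordinate of $\zeta$ is $C^1$ and monotone. Their number is bounded independently of $R$ and $\varepsilon$. Hence $\int\|\zeta'\|\,dy\le C_1R$. The chain rule also gives $1\le v(\zeta)\|\zeta'\|$ almost everywhere. Since $f$ is monotone along the flow,
$$\int_0^t\frac{v^2}{v+\varepsilon}\,ds\le\int_{f(\mathcal B)}\frac{dy}{\varphi(y)+\varepsilon}\le C_1R .$$
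Letting $\varepsilon\to0$ shows that the trajectory has length at most $C_1R$ up to time $t$.

Now fix a layer, drop its index, and let $d$ be its smaller dimension. When $\gamma^2$ has positive derivative, $\delta=1-|\rho|/\|G\|_*$. Since $G=\rho Z+E$,
$$\delta|\rho|\le\delta\|G\|_*=\|G\|_*-|\rho|\le\|E\|_*\le\sqrt d\,\|E\|_F .$$
Therefore $\delta\,(\frac d{ds}\gamma^2)_+\le2c\sqrt d\,\|\dot W\|_F$. Integrating and using the length bound completes the proof. ∎
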